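\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,booktabs,enumitem,microtype}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\simplex}{\Delta_m}
\newcommand{\cP}{\mathcal{P}_2}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\DTC}{D_\gamma^{\mathrm{TC}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\trans}{^{\mathsf T}}

\title{Two-Sided Plan-KL Geometry for Tangent-Centered Sinkhorn DRO:\\
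Stability of the Self-Plan at Every Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The forward tangent-centered Sinkhorn discrepancy $\DTC(q\Vert p)$ is $\gamma$ times the relative entropy between an entropic optimal plan and the nominal self-plan. \citet{guo} proved on finite supports that it dominates $\gamma\KL(q\Vert p)$. That bound is one-sided, does not involve the cost, and vanishes with the temperature $\gamma$. We prove two-sided bounds. For the quadratic cost and every log-concave nominal density on $\R^d$, the discrepancy lies between $\max\{\gamma\KL,\frac12W_2^2\}$ and $W_2^2+c_0(W_2\sqrt{d\gamma\KL}+\gamma\KL)$, where $c_0$ is universal. There is no additive error, and no smoothness, strong convexity or bounded support is assumed. The coefficient of $W_2^2$ is optimal in the upper bound and within a factor of two in the lower bound. Both Wasserstein bounds fail without log-concavity. For every nominal law, discrete ones included, the discrepancy still dominates $W_1^2/d$, and the order $1/d$ is sharp. Finally, for each finite cost matrix we determine the best constant in the reverse of Guo's inequality.
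\end{abstract}

\section{Introduction}

Sinkhorn distributionally robust optimization (DRO) has a smooth dual, but its ambiguity set is centered at a smoothed version of the nominal law \citep{wang}. \citet{guo} moves the center back to the nominal law $p$ by subtracting a tangent plane from the entropic transport value. Let $\Pi_\gamma^{q,p}$ be the entropic optimal plan with marginals $q$ and $p$. The main structural theorem of that paper states that, on a finite support, the corrected discrepancy satisfies
\begin{equation}\label{eq:guo}
\DTC(q\Vert p)=\gamma\KL\!\left(\Pi_\gamma^{q,p}\middle\Vert\Pi_\gamma^{p,p}\right)
\ge\gamma\KL(q\Vert p)\ge\frac\gamma2\norm{q-p}_1^2 .
\end{equation}

These inequalities hold equally for the zero cost, and at a fixed radius they stop constraining the adversary as $\gamma\downarrow0$. The usual comparisons between entropic and unregularized transport do not fill this gap. Their additive errors remain when $q=p$, whereas $\DTC$ vanishes to second order there. They are therefore uninformative at small radii, which is the regime that centering is meant to repair. We ask:
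\begin{quote}
How large is the relative entropy between the two plans, in terms of the marginals alone, uniformly in the temperature and arbitrarily close to the nominal law?
\end{quote}

For the cost $|x-y|^2$ and any log-concave density $p$ on $\R^d$, our answer is
\begin{equation}\label{eq:intro}
\max\left\{\gamma H,\tfrac12W^2\right\}\le\DTC(q\Vert p)
\le W^2+c_0\left(W\sqrt{d\gamma H}+\gamma H\right),
\end{equation}
where $W=W_2(q,p)$, $H=\KL(q\Vert p)$, and $c_0$ is a universal constant. Each term in \eqref{eq:intro} is of second order along smooth perturbations of $p$.

\paragraph{Contributions.}
We strengthen \eqref{eq:guo} in three settings.
\begin{enumerate}[leftmargin=1.45em,itemsep=2pt,topsep=3pt]
\item For log-concave nominal laws we prove \eqref{eq:intro} (Theorem~\ref{thm:main}). This is the main result. Examples on the line show that neither Wasserstein bound extends to all nominal laws, even with worse constants.
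\item For the quadratic cost and any nominal law we prove $\DTC\ge W_1^2/d$. On finite supports we also prove $\DTC\le\gamma H+c_1\log(e/p_{\min})W^2$ (Theorem~\ref{thm:general}). Both Wasserstein coefficients are independent of $\gamma$ and of optimal order.
\item For an arbitrary finite cost we reverse the first inequality in \eqref{eq:guo}, with a constant that is optimal for each cost matrix and each temperature (Theorem~\ref{thm:finite}).
\end{enumerate}

\paragraph{Closest work.}
The plan-KL quantity goes back to \citet{amari}, and \eqref{eq:guo} is Theorem~2.3 of \citet{guo}. The strongest upper bound we know of is due to \citet[Theorem~1.1]{ccgt}. In our setting it reads $\DTC\le\gamma H+\Lambda W^2$, where $\Lambda$ is a Lipschitz constant for the barycentric map of the self-plan. The standard estimates are $\Lambda\le\sqrt{\beta/\alpha}$ when $0\prec\alpha I\preceq-\nabla^2\log p\preceq\beta I$ \citep{chewi}, and $\Lambda\le2R^2/\gamma$ when $p$ is supported in a ball of radius $R$ \citep{divol}. Neither is uniform in $\gamma$ for the uniform law on a convex body or for an exponential law. We start from the same gluing step as \citet{ccgt} and \citet{eckstein}, but we never estimate $\Lambda$.

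\citet{feng} bounds the mean squared displacement of a self-plan, and bounds the symmetric Sinkhorn divergence below by a multiple of $W_2^2$ minus a term of order $d\gamma$. Our auxiliary estimate \eqref{eq:additive} is of that type. \citet{kato} prove stability of entropic maps with an additive error of order $\gamma$. \citet{xu} shows that the infinitesimal Sinkhorn metric converges to the Wasserstein metric, with constants depending on the law and the direction. Entropic Talagrand inequalities \citep{conforti} use a diffusion as the reference in place of the self-plan.

Several of our tools are borrowed. Positive definiteness of the Gibbs kernel is used as in \citet{feydy}. The lower bound uses a Hubbard--Stratonovich decomposition, in the spirit of \citet{bauerschmidt}. The upper bound uses the remainder in the displacement convexity of entropy \citep{mccann,cordero}. Theorem~\ref{thm:finite} combines the contraction coefficient of \citet{birkhoff} and \citet{hopf} with integration of a Hessian inequality, a device familiar from \citet{choi}.

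\section{The plan-level identity and its sharp converse}

\subsection{Setup}

On a support of size $m\ge2$ we keep the notation of \citet{guo}. The probability simplex is $\simplex$, its relative interior is $\simplex^\circ$, and $\Gamma(q,p)$ is the set of couplings of $q$ and $p$. For $C\in\R_+^{m\times m}$ and $p\in\simplex^\circ$, put
\[
F_{\gamma,p}(q)=\min_{\Pi\in\Gamma(q,p)}\sum_{j,i}\Pi_{ji}\left[C_{ji}+\gamma(\log\Pi_{ji}-1)\right].
\]
The minimizer is $\Pi_\gamma^{q,p}$. For $r\in\simplex^\circ$, \citet[Theorem~2.3]{guo} shows that the Bregman remainder of $F_{\gamma,p}$ is
\begin{equation}\label{eq:bregman}
B_{F_{\gamma,p}}(q,r)=\gamma\KL(\Pi_\gamma^{q,p}\Vert\Pi_\gamma^{r,p})\ge\gamma\KL(q\Vert r).
\end{equation}
The discrepancy $\DTC(q\Vert p)$ is the case $r=p$.

On $\R^d$ we take $C(x,y)=|x-y|^2$ and work in the set $\cP$ of laws with finite second moment. Here $\Pi_\gamma^{q,p}$ is the unique minimizer in
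\[
h_{\gamma,p}(q)=\min_{\pi\in\Gamma(q,p)}\left\{\int C\,d\pi+\gamma\KL(\pi\Vert q\otimes p)\right\},
\]
and we define $\DTC(q\Vert p)=\gamma\KL(\Pi_\gamma^{q,p}\Vert\Pi_\gamma^{p,p})$. By \eqref{eq:bregman}, the two definitions agree on finite subsets of $\R^d$. The self-plan has density $e^{f(x)+f(y)-C(x,y)/\gamma}$ with respect to $p\otimes p$, for a smooth \emph{self-potential} $f$. The next statement is a routine extension of the finite identity.

\begin{proposition}[Tangent centering on $\R^d$]\label{prop:identity}
For $p,q\in\cP$,
\begin{align}
\DTC(q\Vert p)&=\gamma\KL(q\Vert p)+h_{\gamma,p}(q)-h_{\gamma,p}(p)-\gamma\int f\,d(q-p)\label{eq:identity}\\
&=\gamma\min_{\pi\in\Gamma(q,p)}\KL(\pi\Vert\Pi_\gamma^{p,p}).\label{eq:projection}
\end{align}
\end{proposition}

\subsection{The best reverse constant for a finite cost}

Adding row or column potentials to $C$ does not change the plans. The relevant size of the cost is therefore
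\[
\Omega_C=\max_{j,k,i,l}\left(C_{jl}+C_{ki}-C_{ji}-C_{kl}\right).
\]

\begin{theorem}[Sharp reverse inequality]\label{thm:finite}
For $q\in\simplex$ and $p,r\in\simplex^\circ$,
\begin{equation}\label{eq:finite}
\gamma\KL(q\Vert r)\le B_{F_{\gamma,p}}(q,r)
\le\gamma\cosh^2\!\left(\frac{\Omega_C}{4\gamma}\right)\KL(q\Vert r).
\end{equation}
For each $C$ and $\gamma$, no smaller constant on the right works for all $p,q,r$. If $C$ is symmetric with zero diagonal, then $\Omega_C=2\max_{j,i}C_{ji}$, and the constant is optimal already for $r=p$.
\end{theorem}

Thus the factor in a comparison with marginal KL alone is exponential in $1/\gamma$ in the worst case. Bounds that are uniform in $\gamma$ need a transport term.

\section{Bounds that are uniform in the temperature}

In this section the cost is $|x-y|^2$ on $\R^d$, and we abbreviate $W=W_2(q,p)$ and $H=\KL(q\Vert p)$. Our main result is the following.

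\begin{theorem}[Two-sided plan-KL geometry]\label{thm:main}
There is a universal constant $c_0$ such that, for every $d\ge1$, every log-concave density $p$ on $\R^d$, every $q\in\cP$ and every $\gamma>0$,
\begin{align}
\DTC(q\Vert p)&\ge\max\left\{\gamma H,\tfrac12W^2\right\},\label{eq:lower}\\
\DTC(q\Vert p)&\le W^2+c_0\left(W\sqrt{d\gamma H}+\gamma H\right).\label{eq:upper}
\end{align}
More generally, suppose that $p=e^{-V}\in\cP$, where $V:\R^d\to\R\cup\{+\infty\}$ and $V-\frac\alpha2|\cdot|^2$ is convex for some $\alpha>-2/\gamma$. Then
\begin{equation}\label{eq:semi}
\DTC(q\Vert p)\ge\left(\frac12+\frac{\alpha\gamma}4\right)W^2 .
\end{equation}
\end{theorem}

For log-concave $p$, the discrepancy is therefore between $\frac13$ and $O(\sqrt d)$ times $W^2+\gamma H$. Both factors are universal when $W^2\ge d\gamma H$ or $W^2\le\gamma H/d$.

The lower bound comes from conditioning on a noisy midpoint of the two coordinates. Given this midpoint, the coordinates of the self-plan are independent and share one strongly log-concave law, even if the self-plan itself is not log-concave.

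The upper bound requires control of the average Taylor remainder of $f$ along the optimal map from $p$ to $q$. We obtain it from the first derivative of $f$ only. The second-order smallness comes from the Wasserstein geodesic: when $H$ is small, its density and velocity field change little with time. The gradient of $f$ can exceed order $\sqrt d$ only where $p$ is steep, and a Hardy inequality controls that region.

The next theorem needs no convexity. In particular, it covers the finitely supported laws of \citet{guo}.

\begin{theorem}[Arbitrary nominal laws]\label{thm:general}
For all $p,q\in\cP$ and $\gamma>0$,
\begin{gather}
\DTC(q\Vert p)\ge\frac1dW_1(q,p)^2,\label{eq:w1}\\
\left(W-\sqrt{d\gamma/2}\right)_+^2\le\DTC(q\Vert p)\le W^2+\sqrt{2d\gamma}\,W+\gamma H.\label{eq:additive}
\end{gather}
If $p$ has finite support and smallest weight $p_{\min}$, then for a universal $c_1$,
\begin{equation}\label{eq:pmin}
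\DTC(q\Vert p)\le\gamma H+c_1\log(e/p_{\min})\,W^2 .
\end{equation}
\end{theorem}

By \eqref{eq:additive}, $\DTC(q\Vert p)\to W^2$ as $\gamma\downarrow0$ whenever $H<\infty$. Hence the coefficient of $W^2$ in \eqref{eq:upper} is optimal, and the coefficient in \eqref{eq:lower} cannot exceed one. Translates of a Gaussian show in the same way that \eqref{eq:w1} has the best constant for $d=1$. Finite supports supply the other obstructions.

\begin{proposition}[Sharpness]\label{prop:sharp}
Fix $\gamma>0$. Among finitely supported $p$ and laws $q\ne p$ with $q\ll p$:
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=1pt,topsep=2pt]
\item for $d=1$, the ratio $\DTC/W^2$ can be arbitrarily small, and $\DTC/(W^2+\gamma H)$ can be arbitrarily large;
\item for $d=1$, there are pairs with $p_{\min}$ arbitrarily small and $\DTC\ge\gamma H+\frac1{27}\log(1/p_{\min})W^2$;
\item for each $d\ge2$, there is a pair with $\DTC\le\frac{370}{d-1}W_1^2$.
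\end{enumerate}
\end{proposition}

\begin{table}[t]
\caption{Bounds on $\DTC(q\Vert p)$ that vanish at $q=p$. The last three rows use the quadratic cost.}
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
 & Assumption & Lower bound & Upper bound\\
\midrule
\citet{guo} & finite support & $\gamma H$ & none\\
Theorem~\ref{thm:finite} & finite support & $\gamma H$ & $\cosh^2(\Omega_C/4\gamma)\,\gamma H$\\
\citet{ccgt} & $\Lambda$-Lipschitz self-map & $\gamma H$ & $\gamma H+\Lambda W^2$\\
Theorem~\ref{thm:general} & finite support & $\max\{\gamma H,W_1^2/d\}$ & $\gamma H+c_1\log(e/p_{\min})W^2$\\
Theorem~\ref{thm:main} & log-concave $p$ & $\max\{\gamma H,W^2/2\}$ & $W^2+c_0(W\sqrt{d\gamma H}+\gamma H)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Consequences for robust risks and temperature limits}

\paragraph{Robust risks.}
Let $\Phi_{\rho,\gamma}(L)=\sup\{\int L\,dq:\DTC(q\Vert p)\le\rho\}$. Inequality \eqref{eq:guo} bounds the excess over the nominal risk by $(\max L-\min L)\sqrt{\rho/(2\gamma)}$, which diverges as $\gamma\downarrow0$. For the quadratic cost and a Lipschitz loss, \eqref{eq:w1} and \eqref{eq:lower} give, at every radius and temperature,
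\[
0\le\Phi_{\rho,\gamma}(L)-\int L\,dp\le
\begin{cases}
\operatorname{Lip}(L)\sqrt{d\rho}&\text{for every }p\in\cP,\\
\operatorname{Lip}(L)\sqrt{2\rho}&\text{for log-concave }p.
\end{cases}
\]

\paragraph{Limits.}
The high-temperature limit in \citet[Theorem~4.1]{guo} is stated without a rate. Theorem~\ref{thm:finite} gives a relative error that is uniform in $p$, $q\ne p$ and $m$:
\[
0\le\frac{\DTC(q\Vert p)}{\gamma\KL(q\Vert p)}-1\le\sinh^2\!\left(\frac{\Omega_C}{4\gamma}\right)\sim\frac{\Omega_C^2}{16\gamma^2}.
\]
At low temperature, \eqref{eq:additive} extends the transport limit for the quadratic cost to arbitrary supports, uniformly over pairs with $W$ and $H$ bounded.

\paragraph{Comparison with marginal KL.}
Let $p$ be log-concave, and let $\kappa_0$ and $\kappa_\gamma$ be the best constants in $W^2\le\kappa_0H$ and $\DTC\le\kappa_\gamma H$. Theorem~\ref{thm:main} gives
\[
\max\{\gamma,\kappa_0/2\}\le\kappa_\gamma\le\kappa_0+c_0\left(\sqrt{d\gamma\kappa_0}+\gamma\right).
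\]
So \eqref{eq:guo} can be reversed at a given temperature exactly when $p$ satisfies Talagrand's inequality. In that case the exponential factor in \eqref{eq:finite} is replaced by one of order $1/\gamma$ as $\gamma\downarrow0$.

\section{Limitations and conclusion}

Around a log-concave law, the relative entropy between an entropic plan and the self-plan is controlled from both sides by $W_2$ and marginal KL, at every temperature and every distance. For discrete laws a temperature-free lower bound survives in $W_1$, and for a general finite cost the best reverse KL constant is explicit.

Two constants remain undetermined. The best coefficient of $W^2$ in \eqref{eq:lower} lies in $[\frac12,1]$, and we do not know whether the factor $\sqrt d$ in \eqref{eq:upper} is necessary. We have not tried to optimize $c_0$ or $c_1$. Theorems~\ref{thm:main} and~\ref{thm:general} use the Gaussian kernel and the symmetry of the self-plan, so they do not cover other costs or anchors $r\ne p$.

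\subsubsection*{Reproducibility Statement}
The paper has no numerical component. The appendix states the external results used and gives the proofs.

\appendix
\section{Preliminaries for the quadratic cost}

We use four standard facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=2.6em,itemsep=1pt]
\item For $p,q\in\cP$, the entropic optimal plan is unique. Its density with respect to $q\otimes p$ is $e^{f(x)+g(y)-C(x,y)/\gamma}$, where $f\in L^1(q)$ and $g\in L^1(p)$ are unique up to opposite additive constants \citep[Theorem~4.2]{nutz}. When $q=p$, symmetry allows $f=g$.
\item Let $\nu=e^{-U}$ be a probability density with $U-\frac\kappa2|\cdot|^2$ convex, where $\kappa>0$ and $U$ may take the value $+\infty$. Then $\Cov(\nu)\preceq I/\kappa$ \citep{brascamp}, and Talagrand's inequality $W_2^2(\mu,\nu)\le\frac2\kappa\KL(\mu\Vert\nu)$ holds for all $\mu$ \citep{otto,cordero}.
\item The quadratic optimal map between two smooth, everywhere positive densities in $\cP$ is a smooth diffeomorphism of $\R^d$ and the gradient of a convex function \citep{figalli}.
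\item The Donsker--Varadhan inequality: $\int\psi\,d\mu\le\KL(\mu\Vert\nu)+\log\int e^\psi d\nu$.
\end{enumerate}

The dilation $x\mapsto\sqrt{2/\gamma}\,x$ preserves relative entropies, changes the temperature to $2$, and replaces $\alpha$ by $\alpha\gamma/2$. Outside Appendix~\ref{app:finite} we may therefore assume $\gamma=2$. We write $\Pi=\Pi_2^{p,p}$ and
\[
\cD=\tfrac12D_2^{\mathrm{TC}}(q\Vert p)=\KL(\Pi_2^{q,p}\Vert\Pi),\qquad
\OT(q,p)=\tfrac12h_{2,p}(q)=\min_{X\sim q,\,Y\sim p}\left\{\tfrac12\E|X-Y|^2+I(X;Y)\right\},
\]
where $I(X;Y)$ is mutual information. The symbol $\lesssim$ hides a universal constant.

Let $K(x,y)=e^{-|x-y|^2/2}$. For nonnegative measures, put
\[
k_\sigma\mu(x)=\int e^{-\sigma|x-y|^2/2}\mu(dy),\qquad \inner\mu\nu=\iint K\,d\mu\,d\nu .
\]
Completing the square gives
\begin{equation}\label{eq:hs}
K(x,y)\,e^{-2|z-(x+y)/2|^2}=e^{-|x-z|^2}e^{-|y-z|^2}.
\end{equation}
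Integrating in $z$ shows that $\inner\mu\nu=(2/\pi)^{d/2}\int k_2\mu\;k_2\nu\,dz$, so this form satisfies the Cauchy--Schwarz inequality. With $a=e^fp$, we have $\Pi=K\cdot(a\otimes a)$ and $\inner aa=1$. The marginal constraint says that $e^{-f}=k_1a$ holds $p$-almost everywhere. We use this equation to define $f$ on all of $\R^d$. The conditional law of $Y$ given $X=x$ under $\Pi$ is $P_x(dy)=e^{f(x)}K(x,y)a(dy)$.

\begin{lemma}[The self-plan]\label{lem:self}
The function $f$ is nonnegative, smooth and of at most quadratic growth. The function $\varphi=\frac12|\cdot|^2-f$ is convex, and $\nabla f(x)=\int(x-y)P_x(dy)$. Under $\Pi$,
\begin{equation}\label{eq:subg}
\E e^{w\cdot(X-Y)}\le e^{|w|^2/2}\quad(w\in\R^d),\qquad\text{and hence}\qquad\E|X-Y|^2\le d .
\end{equation}
\end{lemma}

\begin{proof}
Cauchy--Schwarz gives $e^{-f(x)}=\inner{\delta_x}a\le1$. Jensen's inequality gives $f(x)\le\int(\frac12|x-y|^2-f(y))\,p(dy)$. Thus $\varphi(x)=\log\int e^{x\cdot y-|y|^2/2}a(dy)$ is a log-Laplace transform that is finite everywhere. It is smooth and convex, and its gradient is the mean of $P_x$.

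Next, $K(x,y)e^{w\cdot(x-y)}=e^{|w|^2/2}K(x-w,y)$. The exponential moment in \eqref{eq:subg} is therefore $e^{|w|^2/2}\inner{a'}a$ for a translate $a'$ of $a$. Since $\inner{a'}{a'}=1$, Cauchy--Schwarz gives the bound. Expanding at $w=0$ gives the second moment.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:identity}]
By Lemma~\ref{lem:self}, the log-density of $\Pi$ with respect to $p\otimes p$ is integrable under every $\pi\in\Gamma(q,p)$. The chain rule gives $\KL(\pi\Vert p\otimes p)=H+\KL(\pi\Vert q\otimes p)$. Hence
\[
\KL(\pi\Vert\Pi)=H+\KL(\pi\Vert q\otimes p)+\tfrac12\int C\,d\pi-\int f\,dq-\int f\,dp ,
\]
and $\Pi_2^{q,p}$ minimizes the right side. The case $q=p$, $\pi=\Pi$ gives $\OT(p,p)=2\int f\,dp$. Both formulas follow.
\end{proof}

\begin{lemma}[Gluing]\label{lem:glue}
Let $X\sim p$ and $X+\xi\sim q$ be optimally coupled, so that $\E|\xi|^2=W^2$. Then
\begin{align}
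\OT(q,p)&\le\OT(p,p)+\tfrac12W^2+\E[\xi\cdot\nabla f(X)],\label{eq:glue1}\\
\cD&\le H+\tfrac12W^2+\E[\xi\cdot\nabla f(X)-f(X+\xi)+f(X)].\label{eq:glue2}
\end{align}
\end{lemma}

\begin{proof}
Given $(X,\xi)$, draw $Y\sim P_X$. Then $(X+\xi,Y)$ couples $q$ and $p$, and $I(X+\xi;Y)\le I(X;Y)$ by data processing. Expanding $|X+\xi-Y|^2$ gives \eqref{eq:glue1}. Substitution in \eqref{eq:identity} gives \eqref{eq:glue2}.
\end{proof}

\section{Proof of the sharp reverse inequality}\label{app:finite}

We prove Theorem~\ref{thm:finite}. Its left inequality is \eqref{eq:bregman}. Put $\tau=\tanh(\Omega_C/4\gamma)$, so that $(1-\tau^2)^{-1}=\cosh^2(\Omega_C/4\gamma)$.

Fix $w\in\simplex^\circ$ and let $(J,I)\sim\Pi_\gamma^{w,p}$. By \citet[Lemma~A.1]{guo}, $F_{\gamma,p}$ is, up to a constant, the convex conjugate of $u\mapsto\gamma\sum_ip_i\log\sum_je^{(u_j-C_{ji})/\gamma}$. The Hessian of the latter function at the potential of $w$ is the quadratic form $z\mapsto\gamma^{-1}\E\Var(z_J\mid I)$. Thus, for $\one\trans v=0$,
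\begin{equation}\label{eq:hess}
v\trans\nabla^2F_{\gamma,p}(w)v=\gamma\sup_z\left\{2z\trans v-\E\Var(z_J\mid I)\right\}.
\end{equation}

Every cross ratio $\Pi_{ji}\Pi_{kl}/(\Pi_{jl}\Pi_{ki})$ of the plan is at most $e^{\Omega_C/\gamma}$. Summing over $j\in A$ and $k\notin A$ shows that the log-odds of $\{J\in A\}$ given two values of $I$ differ by at most $\Omega_C/\gamma$. On an interval of that length the logistic function increases by at most $\tau$. So any two conditional laws of $J$ are within total variation distance $\tau$, and the same holds for $I$.

The operator $z\mapsto\E[\E[z_J\mid I]\mid J]$ therefore contracts oscillation by the factor $\tau^2$. It is self-adjoint on $\ell^2(w)$, and its nonconstant eigenvectors have eigenvalues at most $\tau^2$. Hence $\E\Var(z_J\mid I)\ge(1-\tau^2)\Var_w(z)$. Since $\sup_z\{2z\trans v-\Var_w(z)\}=\sum_jv_j^2/w_j$, equation \eqref{eq:hess} gives
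\[
v\trans\nabla^2F_{\gamma,p}(w)v\le\frac\gamma{1-\tau^2}\sum_j\frac{v_j^2}{w_j}.
\]
Take $v=q-r$ and $w=r+tv$, and integrate against $(1-t)\,dt$ on $[0,1]$. This proves \eqref{eq:finite} for interior $q$. Continuity covers the boundary.

For optimality we may assume $\Omega_C>0$. Choose $j\ne k$ and $i\ne l$ attaining $\Omega_C$. Let $r\to\frac12(e_j+e_k)$ and $p\to\frac12(e_i+e_l)$ from the interior. The marginals and the cross ratio force $\Pi_\gamma^{r,p}$ to converge to the $2\times2$ block with diagonal entries $(1+\tau)/4$ and off-diagonal entries $(1-\tau)/4$. For $z=e_j-e_k$ we get $\Var_r(z)\to1$ and $\E\Var(z_J\mid I)\to1-\tau^2$. Put $v_n=r_n(z_n-r\trans z)$, so that $z\trans v=\sum_nv_n^2/r_n=\Var_r(z)$. Testing \eqref{eq:hess} with multiples of $z$ gives
\[
\lim_{t\to0}\frac{B_{F_{\gamma,p}}(r+tv,r)}{\gamma\KL(r+tv\Vert r)}\ge\frac{\Var_r(z)}{\E\Var(z_J\mid I)}\longrightarrow\frac1{1-\tau^2}.
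\]
If $C\ge0$ is symmetric with zero diagonal, then $\Omega_C$ is attained by taking $C_{jk}$ maximal and $(i,l)=(j,k)$. We can then take $r=p$. \qed

\section{Proof of the log-concave lower bound}

The bound $\cD\ge H$ is data processing, and the rest of \eqref{eq:lower} is the case $\alpha=0$ of \eqref{eq:semi}. With $\gamma=2$, we must show $\cD\ge\frac{1+\alpha}4W^2$ for $\alpha>-1$.

Extend both $\Pi_2^{q,p}$ and $\Pi$ by the third coordinate $Z=\frac12(X+Y+N)$, where $N$ is an independent standard Gaussian vector. This does not change their relative entropy. By \eqref{eq:hs}, under the extension of $\Pi$ the conditional law of $(X,Y)$ given $Z=z$ is $\mu_z\otimes\mu_z$, where
\[
\mu_z(dx)\propto e^{-|x-z|^2}a(dx)\propto\exp\!\left(-\tfrac12|x|^2+2z\cdot x-\varphi(x)-V(x)\right)dx .
\]
Since $\varphi$ is convex, (F2) applies to $\mu_z$ with $\kappa=1+\alpha$.

Under the extension of $\Pi_2^{q,p}$, let $\pi_z$ be the conditional law of $(X,Y)$ given $Z=z$. Its marginals $q_z$ and $p_z$ average to $q$ and $p$. Taking expectations under this extension,
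\begin{align*}
\cD&\ge\E\,\KL(\pi_Z\Vert\mu_Z\otimes\mu_Z)
\ge\E\left[\KL(q_Z\Vert\mu_Z)+\KL(p_Z\Vert\mu_Z)\right]\\
&\ge\frac{1+\alpha}2\,\E\left[W_2^2(q_Z,\mu_Z)+W_2^2(p_Z,\mu_Z)\right]
\ge\frac{1+\alpha}4\,\E W_2^2(q_Z,p_Z)\ge\frac{1+\alpha}4W^2 .
\end{align*}
The five steps use, in order, the chain rule, superadditivity of relative entropy with a product reference, (F2), the triangle inequality, and joint convexity of $W_2^2$. \qed

\section{Proof of the log-concave upper bound}

We may assume $0<H<\infty$. With $\gamma=2$, inequality \eqref{eq:upper} amounts to
\begin{equation}\label{eq:goal}
\cD-\tfrac12W^2\lesssim W\sqrt{dH}+H .
\end{equation}

\subsection{Reduction to smooth densities}

Let $p_\epsilon$ and $q_\epsilon$ be the convolutions of $p$ and $q$ with $\mathcal N(0,\epsilon I)$. Convolution preserves log-concavity and increases neither $W$ nor $H$. Adding independent noises to the two coordinates of the optimal plan shows that $\OT(q_\epsilon,p_\epsilon)\le\OT(q,p)+d\epsilon$.

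The plans $\Pi_2^{q_\epsilon,p_\epsilon}$ are tight as $\epsilon\downarrow0$. By lower semicontinuity of the cost and joint lower semicontinuity of relative entropy, each weak limit is optimal for $(q,p)$. Uniqueness gives $\Pi_2^{q_\epsilon,p_\epsilon}\to\Pi_2^{q,p}$, and in the same way $\Pi_2^{p_\epsilon,p_\epsilon}\to\Pi$. Hence $D_2^{\mathrm{TC}}(q\Vert p)\le\liminf_{\epsilon\downarrow0}D_2^{\mathrm{TC}}(q_\epsilon\Vert p_\epsilon)$.

It therefore suffices to prove \eqref{eq:goal} when $q$ and $p=e^{-V}$ are smooth and positive, and $V$ is convex with bounded Hessian. We assume this in the rest of the section.

\subsection{The slope of the self-potential}

Let $\nu_z$ be the probability measure proportional to $e^{-|y-z|^2/4}p(dy)$, and let $\bar y(z)$ be its mean. By (F2), $\Cov(\nu_z)\preceq2I$, so $0\preceq\nabla\bar y=\frac12\Cov(\nu_z)\preceq I$. Thus $\bar y$ and the two functions
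\[
s(x)=x-\bar y(x),\qquad\omega(x)=\left(|s(x)|-6\sqrt d\right)_+
\]
are $1$-Lipschitz. The weight $\omega$ measures how steep $p$ is at unit scale.

\begin{lemma}[Pointwise slope]\label{lem:slope}
For every $x\in\R^d$, $|\nabla f(x)|\le15\sqrt d+2\omega(x)$.
\end{lemma}

\begin{proof}
By translation take $x=0$. All functions $k_\sigma\mu$ below are evaluated at $0$.

Let $\chi(y)=e^{-|y|^2/8}$ and $\mathsf g=\mathcal N(0,3I)$. Gaussian integration gives $\chi(y)=2^d\int K(y,y')\,\mathsf g(dy')$ and $\inner{\mathsf g}{\mathsf g}=7^{-d/2}$. Also $\inner{\chi a}{\chi a}=\E_\Pi[\chi(X)\chi(Y)]\le\int\chi^2dp=k_{1/2}p$. By Cauchy--Schwarz,
\[
(k_{1/2}a)^2=4^d\inner{\chi a}{\mathsf g}^2\le(4/\sqrt7)^d\,k_{1/2}p\le2^d\,k_{1/2}p .
\]
Since $|y|^2+\frac12|y-y'|^2\ge\frac12|y|^2+\frac14|y'|^2$, we also have
\[
k_2p=\iint e^{-|y|^2}K(y,y')\,a(dy)\,a(dy')\le k_1a\cdot k_{1/2}a .
\]
Jensen's inequality under $P_0$ and these two bounds yield
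\[
e^{|\nabla f(0)|^2/4}\le\int e^{|y|^2/4}P_0(dy)=\frac{k_{1/2}a}{k_1a}\le2^d\,\frac{k_{1/2}p}{k_2p}.
\]
Finally $\int|y|^2d\nu_0\le2d+|s(0)|^2$, so Jensen's inequality under $\nu_0$ gives
\[
\frac{k_2p}{k_{1/2}p}=\int e^{-3|y|^2/4}d\nu_0\ge e^{-\frac34(2d+|s(0)|^2)}.
\]
Hence $|\nabla f|^2\le9d+3|s|^2$. It follows that $|\nabla f|\le3\sqrt d+2|s|\le15\sqrt d+2\omega$.
\end{proof}

\subsection{Hardy inequalities for the steep region}

Write $\Psi(y)=\min\{y^2,y\}$ for $y\ge0$. Fix smooth compactly supported cutoffs $0\le\chi_n\uparrow1$ with $|\nabla\chi_n|\le1/n$.

\begin{lemma}[Hardy inequality]\label{lem:hardy}
If $G\ge0$ is bounded, Lipschitz, and zero on $\{\omega=0\}$, then
\begin{equation}\label{eq:hardy}
\int\omega G\,dp\le2\int|\nabla G|\,dp .
\end{equation}
Consequently, every locally Lipschitz $u\ge0$ satisfies
\begin{equation}\label{eq:hardy2}
\int\Psi(\omega u)\,dp\le16\int\Psi(|\nabla u|)\,dp+4\int u^2dp .
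\end{equation}
\end{lemma}

\begin{proof}
Fix $z$ and write $\nu_z=e^{-U}$, so that $\nabla^2U\succeq\frac12I$. Let $x_*$ minimize $U$. Put $R(x)=(|x-x_*|^2+2d)^{1/2}$ and $\mathsf n(x)=(x-x_*)/R(x)$. Then $|\mathsf n|\le1$, $\dv\mathsf n\le d/R$, and $\mathsf n\cdot\nabla U\ge R/2-d/R$. Integration by parts gives
\[
\int G\left(\frac R2-\frac{2d}R\right)d\nu_z\le\int G\,(\mathsf n\cdot\nabla U-\dv\mathsf n)\,d\nu_z\le\int|\nabla G|\,d\nu_z ,
\]
and $2d/R\le\sqrt{2d}$. Moreover $|\bar y(z)-x_*|^2\le2\int(x-x_*)\cdot\nabla U\,d\nu_z=2d$. Therefore
\[
\int G(x)\,|x-\bar y(z)|\,\nu_z(dx)\le2\int|\nabla G|\,d\nu_z+3\sqrt{2d}\int G\,d\nu_z .
\]
Now let $X\sim p$ and $Z=X+\sqrt2N$, with $N$ an independent standard Gaussian vector. The conditional law of $X$ given $Z$ is $\nu_Z$, and $|s(X)|\le|X-\bar y(Z)|+\sqrt2|N|$. Averaging over $Z$ gives
\[
\int G|s|\,dp\le2\int|\nabla G|\,dp+4\sqrt{2d}\int G\,dp .
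\]
Since $4\sqrt2<6$ and $|s|=\omega+6\sqrt d$ on $\{G>0\}$, this proves \eqref{eq:hardy}.

For \eqref{eq:hardy2}, first let $u$ have compact support and take $G=\min\{\omega u^2,u\}$. Then $\omega G=\Psi(\omega u)$, and $|\nabla G|\le2\min\{\omega u,1\}|\nabla u|+u^2$ almost everywhere. For $y\in[0,1]$ and $y'\ge0$ we have $4yy'\le\frac12y^2+8\Psi(y')$. Also $\min\{\omega u,1\}^2\le\Psi(\omega u)$. Thus \eqref{eq:hardy} gives
\[
\int\Psi(\omega u)\,dp\le\frac12\int\Psi(\omega u)\,dp+8\int\Psi(|\nabla u|)\,dp+2\int u^2dp ,
\]
which is \eqref{eq:hardy2}. For general $u$ with finite right side, apply this to $\chi_nu$, whose gradient has norm at most $|\nabla u|+u/n$. Use monotone convergence on the left. On the right use dominated convergence, with the bound $\Psi(|\nabla u|+u)\le4\Psi(|\nabla u|)+4u^2$.
\end{proof}

We also need to integrate $\omega$ against measures other than $p$.

\begin{lemma}[Change of measure]\label{lem:transfer}
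Let $u\ge0$ be $\ell$-Lipschitz with $\ell\ge1$, let $\KL(\mu\Vert p)\le H$, and let $\zeta:\R^d\to[0,1]$ be measurable. Then
\[
\int_{\{\omega\le2u\}}\omega u\zeta\,d\mu\lesssim\sqrt\ell\,\norm u_{L^2(\mu)}\left(\sqrt H+\norm\zeta_{L^2(\mu)}\right).
\]
\end{lemma}

\begin{proof}
For $k\in\mathbb Z$, set
\[
A_k=\{2^k\le u<2^{k+1},\ \omega\le2u\},\qquad B_k=\{2^{k-1}\le u<2^{k+2}\}.
\]
Fix $\varrho>0$ such that $E=A_k\cap\{\omega\ge\varrho\}$ is nonempty. Then $\varrho<2^{k+2}$. With $\delta=\varrho/(8\ell)$, the $\delta$-neighborhood of $E$ lies in $B_k\cap\{\omega\ge\varrho/2\}$. The function
\[
G(x)=\left(e^{\varrho(\delta-\operatorname{dist}(x,E))/8}-1\right)_+
\]
vanishes outside this neighborhood and satisfies $|\nabla G|\le\frac\varrho8(G+\one_{B_k})$ almost everywhere. By \eqref{eq:hardy}, $\frac\varrho2\int G\,dp\le\frac\varrho4(\int G\,dp+p(B_k))$, so $\int G\,dp\le p(B_k)$. On $E$ we have $G+1=e^{\varrho^2/(64\ell)}$. Hence
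\[
p(E)\le2e^{-\varrho^2/(64\ell)}p(B_k).
\]
Integrating this tail bound shows that $\psi_k=\one_{A_k}\omega^2/(128\ell)$ satisfies $\int_{B_k}e^{\psi_k}dp\le3p(B_k)$.

Let $g=d\mu/dp$ and $H_k=\int_{B_k}(g\log g-g+1)\,dp$. The integrand is nonnegative and each point lies in at most three sets $B_k$, so $\sum_kH_k\le3H$. If $\mu(B_k)>0$, the inequality $y\log(y/y')\ge y-y'$ gives
\[
\mu(B_k)\,\KL\big(\mu(\cdot\mid B_k)\Vert p(\cdot\mid B_k)\big)
=\int_{B_k}g\log g\,dp-\mu(B_k)\log\frac{\mu(B_k)}{p(B_k)}\le H_k .
\]
Applying (F4) to $\psi_k$ and these two conditioned measures, we obtain
\[
\int_{A_k}\omega^2d\mu\le128\,\ell\left(H_k+\mu(B_k)\log3\right).
\]
Put $\zeta_k^2=\int_{A_k}\zeta^2d\mu$, which is at most $\mu(B_k)$. By Cauchy--Schwarz,
\[
\int_{A_k}\omega u\zeta\,d\mu\lesssim\sqrt\ell\,2^k\left(\sqrt{H_k}+\sqrt{\mu(B_k)}\right)\zeta_k
\le\sqrt\ell\,2^k\sqrt{\mu(B_k)}\left(\sqrt{H_k}+\zeta_k\right).
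\]
Sum over $k$ by Cauchy--Schwarz, using $\sum_k4^k\mu(B_k)\le12\int u^2d\mu$.
\end{proof}

\subsection{What relative entropy controls along the geodesic}

Let $x\mapsto x+\xi(x)$ be the optimal map from $p$ to $q$. By (F3), $\nabla\xi$ is symmetric with eigenvalues $\lambda_i>-1$. For $t<1$ the map $x\mapsto x+t\xi(x)$ is the gradient of a smooth strongly convex function, so it is also a diffeomorphism. Let $X_0\sim p$, write $\xi$ for $\xi(X_0)$ inside expectations, and put $X_t=X_0+t\xi$. Let $q_t$ be the density of $X_t$, and define the velocity field $v_t$ by $v_t(X_t)=\xi$.

\begin{lemma}[Geodesic estimates]\label{lem:geodesic}
For $t\in[0,1]$,
\begin{equation}\label{eq:geo}
\int(\sqrt{q_t}-\sqrt p)^2dx\le\KL(q_t\Vert p)\le H,\qquad\E\Psi(\norm{\nabla\xi}_{\mathrm{op}})\le4H .
\end{equation}
For $0<t<1$, the field $v_t$ is Lipschitz with constant $\ell_t=1/\min\{t,1-t\}$. For $t\in[0,1]$, the midpoint field $v=v_{1/2}$ satisfies
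\begin{equation}\label{eq:beta}
|v(X_t)-\xi|\le\beta_t|\xi|
\end{equation}
for a function $\beta_t$ of $X_0$ with $0\le\beta_t\le1$ and $\E\beta_t^2\le16H$.
\end{lemma}

\begin{proof}
The change of variables formula gives
\begin{align*}
\log\frac{q_t}p(X_t)={}&\left[V(X_t)-V(X_0)-t\nabla V(X_0)\cdot\xi\right]
+\sum_i\left[t\lambda_i-\log(1+t\lambda_i)\right]\\
&+t\left[\nabla V(X_0)\cdot\xi-\dv\xi\right].
\end{align*}
The last bracket has mean zero. Indeed,
\[
\int\chi_n(\dv\xi+d)\,dp=\int\chi_n(\nabla V\cdot\xi+d)\,dp-\int\nabla\chi_n\cdot\xi\,dp,
\]
and we may let $n\to\infty$ because $\dv\xi+d\ge0$ and $\nabla V,\xi\in L^2(p)$. The other brackets are nonnegative and nondecreasing in $t$, so $\KL(q_t\Vert p)\le H$. Taking $t=1$ and using $\lambda-\log(1+\lambda)\ge\frac14\Psi(|\lambda|)$ gives the bound on $\nabla\xi$. The first inequality in \eqref{eq:geo} is the usual comparison of Hellinger distance and relative entropy.

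The symmetric matrix $\nabla v_t(X_t)$ has eigenvalues $\lambda_i/(1+t\lambda_i)\in(-\frac1{1-t},\frac1t)$, which gives the Lipschitz bound. For $t=\frac12$ their moduli are at most $2\min\{|\lambda_i|,1\}$. Thus $b=\norm{\nabla v}_{\mathrm{op}}$ satisfies $b\le2$ and $\int b^2q_{1/2}\,dx\le16H$. For every $t'\in[0,1]$, by \eqref{eq:geo},
\[
\norm{b\sqrt{q_{t'}}}_{L^2(dx)}\le\norm{b\sqrt{q_{1/2}}}_{L^2(dx)}+2\norm{\sqrt{q_{t'}}-\sqrt{q_{1/2}}}_{L^2(dx)}\le8\sqrt H .
\]
Since $\xi=v(X_{1/2})$, inequality \eqref{eq:beta} holds with $\beta_t=|\int_{1/2}^tb(X_{t'})\,dt'|\le1$. Minkowski's inequality gives $\E\beta_t^2\le16H$.
\end{proof}

\subsection{Completion of the proof}

By Lemma~\ref{lem:slope}, $\nabla f$ grows at most linearly, so all expectations below are finite. Inequality \eqref{eq:glue2} reads
\begin{equation}\label{eq:Et}
\cD\le H+\tfrac12W^2+\int_0^1\mathcal E_t\,dt,\qquad
\mathcal E_t=\E\left[(\nabla f(X_0)-\nabla f(X_t))\cdot\xi\right].
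\end{equation}
Fix $0<t<1$. Comparing $\xi$ with the midpoint field at both times gives
\begin{equation}\label{eq:split}
\mathcal E_t=\E\left[\nabla f(X_0)\cdot(\xi-v(X_0))\right]-\E\left[\nabla f(X_t)\cdot(\xi-v(X_t))\right]
+\int\nabla f\cdot v\,(p-q_t)\,dx .
\end{equation}
Write $|p-q_t|=\eta_t\,(p+q_t)$ with $0\le\eta_t\le1$. By \eqref{eq:geo},
\[
\E\left[\eta_t(X_0)^2+\eta_t(X_t)^2\right]=\int\frac{(p-q_t)^2}{p+q_t}dx\le2\int(\sqrt p-\sqrt{q_t})^2dx\le2H .
\]
Let $\zeta=\max\{\beta_0,\beta_t,\eta_t(X_0),\eta_t(X_t)\}$. Then $0\le\zeta\le1$ and $\E\zeta^2\le36H$. By \eqref{eq:beta}, both $|v(X_0)|$ and $|v(X_t)|$ are at most $2|\xi|$. So \eqref{eq:split} implies
\[
\mathcal E_t\le3\,\E\left[\left(|\nabla f(X_0)|+|\nabla f(X_t)|\right)|\xi|\,\zeta\right].
\]
If $\omega(X_t)>2|\xi|$, then $\omega(X_t)\le2\omega(X_0)$, because $\omega$ is $1$-Lipschitz. Lemma~\ref{lem:slope} therefore gives
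\begin{equation}\label{eq:three}
\mathcal E_t\lesssim\sqrt d\,\E[|\xi|\zeta]+\E[\omega(X_0)|\xi|\zeta]
+\E\left[\omega(X_t)|\xi|\zeta\,\one_{\{\omega(X_t)\le2|\xi|\}}\right].
\end{equation}

The first term is at most $6W\sqrt{dH}$ by Cauchy--Schwarz.

For the second term, note that $y\zeta\le\Psi(y)+\zeta^2$ for all $y\ge0$. Let $0<\delta\le1$ and apply \eqref{eq:hardy2} to $u=\delta|\xi|$, which satisfies $|\nabla u|\le\norm{\nabla\xi}_{\mathrm{op}}$ almost everywhere. With \eqref{eq:geo} this gives
\[
\delta\,\E[\omega(X_0)|\xi|\zeta]\le64H+4\delta^2W^2+36H .
\]
The choice $\delta=\min\{1,\sqrt H/W\}$ bounds the second term by $104(W\sqrt H+H)$.

For the third term, view $\zeta$ as a function of $X_t$. Apply Lemma~\ref{lem:transfer} with $\mu=q_t$ and $u=|v_t|$, for which $\norm u_{L^2(\mu)}=W$. The term is $\lesssim\sqrt{\ell_t}\,W\sqrt H$.

Since $\int_0^1\sqrt{\ell_t}\,dt=2\sqrt2$, inserting these three bounds in \eqref{eq:three} and \eqref{eq:Et} proves \eqref{eq:goal}. This completes the proof of Theorem~\ref{thm:main}. \qed

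\section{Proofs for arbitrary nominal laws}

\subsection{Proof of Theorem~\ref{thm:general}}

Let $\phi$ be $1$-Lipschitz. By symmetry of $\Pi$, convexity of $y\mapsto\cosh\sqrt y$, and \eqref{eq:subg},
\[
\E_\Pi e^{t(\phi(X)-\phi(Y))}\le\E_\Pi\cosh(t|X-Y|)\le\frac1d\sum_i\E_\Pi\cosh\!\left(t\sqrt d\,(X_i-Y_i)\right)\le e^{dt^2/2}.
\]
Applying (F4) to $\Pi_2^{q,p}$ and $\Pi$ gives $t\int\phi\,d(q-p)\le\cD+dt^2/2$. Optimizing over $\phi$ and $t$ gives $2\cD\ge W_1^2/d$, which is \eqref{eq:w1}.

For $0<\lambda<1$, averaging \eqref{eq:subg} over $w\sim\mathcal N(0,\lambda I)$ gives $\E_\Pi e^{\lambda|X-Y|^2/2}\le(1-\lambda)^{-d/2}$. By (F4) and $-\log(1-\lambda)\le\lambda/(1-\lambda)$,
\[
W^2\le\frac{2\cD}\lambda+\frac d{1-\lambda}.
\]
The infimum over $\lambda$ is $(\sqrt{2\cD}+\sqrt d)^2$. This proves the left side of \eqref{eq:additive}.

For the right side, let $f_q$ be the self-potential of $q$. Cauchy--Schwarz gives $\int e^{f_q-f}dq=\inner a{e^{f_q}q}\le1$. By Jensen's inequality, $\int f\,dq\ge\int f_q\,dq=\frac12\OT(q,q)$. Hence \eqref{eq:identity} gives
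\[
\cD\le H+\tfrac12\left[\OT(q,p)-\OT(p,p)\right]+\tfrac12\left[\OT(q,p)-\OT(q,q)\right].
\]
Lemma~\ref{lem:self} gives $\int|\nabla f|^2dp\le d$. By \eqref{eq:glue1}, the first bracket is then at most $\frac12W^2+\sqrt d\,W$. Exchanging $p$ and $q$ gives the same bound for the second bracket.

Finally, let $p$ have atoms $x_1,\dots,x_m$. Since $a_j^2=\Pi_{jj}\le p_j$, we have $k_1a(x_j)=p_j/a_j\ge\sqrt{p_{\min}}$ and $\sum_ia_i\le\sqrt m\le p_{\min}^{-1/2}$. For $Y\sim P_{x_j}$ it follows that $\E e^{|Y-x_j|^2/2}\le1/p_{\min}$. With $\ell=\log(e/p_{\min})$, Jensen's inequality gives $\E e^{|Y-x_j|^2/(2\ell)}\le e$. Thus every one-dimensional projection of $Y-\E Y$ is sub-Gaussian with variance proxy $\lesssim\ell$. For all $\xi\in\R^d$ this means
\[
\varphi(x_j+\xi)-\varphi(x_j)-\nabla\varphi(x_j)\cdot\xi=\log\E e^{\xi\cdot(Y-\E Y)}\lesssim\ell|\xi|^2 .
\]
The right side of \eqref{eq:glue2} equals $H$ plus the mean of this remainder under the optimal coupling. This proves \eqref{eq:pmin}. \qed

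\subsection{Proof of Proposition~\ref{prop:sharp}}

\emph{Parts (i) and (ii).} Fix $p$ with at least two atoms and let $q\to p$ on the same support. Theorem~\ref{thm:finite} gives $\cD=O(\norm{q-p}_1^2)$, while $W^2$ is at least a fixed multiple of $\norm{q-p}_1$. Hence $\cD/W^2\to0$.

Next let $R$ be large, $0<\eta\le1$, and $\epsilon=e^{-3R^2/2}$. Let $p$ give mass $\epsilon$ to each of $\pm\eta$ and mass $\frac12-\epsilon$ to each of $\pm R$. Obtain $q$ by moving the atom at $-\eta$ to $\eta$. Then $H=2\epsilon\log2\le2\epsilon$ and $W^2\le4\eta^2\epsilon$.

By uniqueness, $a$ is even. Let $A$ and $B$ be its weights at $\pm R$ and $\pm\eta$. Then $A^2=\Pi(R,R)\le1$ and $\Pi(R,-R)\le e^{-2R^2}$, so $A^2\ge\frac12-3\epsilon-e^{-2R^2}\ge\frac14$. From $ABe^{-R^2/2}\le\Pi(\eta,R)\le\epsilon$ we get $\Pi(\eta,-\eta)\le B^2\le4\epsilon^2e^{R^2}$. Also $\Pi(R,-\eta)=\Pi(\eta,-R)=e^{-2R\eta}\,\Pi(\eta,R)$. Adding the four entries gives, for large $R$,
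\[
\Pi(X>0>Y)\le2\epsilon e^{-2R\eta}+5\epsilon e^{-R^2/2}\le3\epsilon e^{-2R\eta}.
\]
Every coupling of $q$ and $p$ gives this event probability at least $\epsilon$. By (F4) with $\psi=2R\eta\,\one_{\{X>0>Y\}}$,
\[
\cD\ge2R\eta\epsilon-\log(1+3\epsilon)\ge(2R\eta-3)\epsilon .
\]
Taking $\eta=1$ and $R\to\infty$ completes (i). Taking $\eta=3/R$ gives
\[
2(\cD-H)\ge2\epsilon\ge\frac{R^2}{18}W^2=\frac1{27}\log(1/p_{\min})\,W^2,
\]
which is (ii).

\emph{Part (iii).} Define $R$ by $4R^2=(d-1)\log2$. Let $p$ be uniform on a maximal $R/2$-separated subset of a ball of radius $R$. The balls of radius $R/2$ around these points cover that ball, so there are $m\ge2^d$ points. On them $e^{-2R^2}\le K\le1$. From $\inner aa=1$ we get $\sum_ia_i\ge1$, and then $a_j=1/(m\,k_1a(x_j))\le e^{2R^2}/m$. Every conditional probability $ma_ia_jK(x_i,x_j)$ of the self-plan is therefore at most $e^{4R^2}/m\le\frac12$.

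For a subset $S$ of the support, put $\sigma=\E_\Pi\Var(\one_S(X)\mid Y)$. If $S$ is uniformly random, the mean of $\sigma$ is $\frac14\E[1-\sum_jP_Y(\{x_j\})^2]\ge\frac18$. Fix $S$ with $\sigma\ge\frac18$ and set
\[
\pi(dx,dy)=\left(1+\one_S(x)-P_y(S)\right)\Pi(dx,dy).
\]
This is a probability measure with second marginal $p$. Its first marginal $q$ satisfies $q(S)-p(S)=\sigma$, so $W_1(q,p)\ge R\sigma/2$. By \eqref{eq:projection}, $\cD\le\KL(\pi\Vert\Pi)\le\chi^2(\pi\Vert\Pi)=\sigma$. Hence
\[
\frac{2\cD}{W_1(q,p)^2}\le\frac8{R^2\sigma}\le\frac{256}{(d-1)\log2}\le\frac{370}{d-1}.
\]
This proves (iii). \qed

\end{document}
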